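# A Linear Critic Lets Consensus-Based Actor-Critic Learn the Optimal Random Access Schedule, While an Exact Critic Stalls for Doubly Exponential Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Oh, Zhang, Hairi, Velasquez and Liu proposed a decentralized actor-critic (AC) method for random access in which devices share only rewards. Their analysis takes the critic to be linear, counts its approximation error as a loss, and guarantees approximate stationarity. We ask which schedule the method learns, and whether a better critic would improve it. We answer for $N$ saturated devices with tabular actors on a slotted collision channel. With the linear critic, the method converges to the globally optimal schedule, using a number of consensus rounds that does not depend on the target accuracy. If each critic's weights are tied, logarithmically many rounds and polynomially many episodes suffice. Replacing the linear critic by the true value function makes learning far slower. Started from the uniform policy, exact gradient ascent keeps almost the whole first half of each episode jammed until training time $\exp(2^{N/5})$. From the same start, the linear critic needs time $2^{O(N\log N)}$.

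## 1 Introduction

**1) Background and Motivations:** In a random access (RA) network, a packet is delivered only when a single device transmits. Oh et al. [1] let the devices learn when to transmit by multi-agent reinforcement learning (MARL). Each device observes the *ages* of all devices, meaning the times since their last deliveries, and is penalized for its own age and backlog. The devices average these scalar rewards by $G$ rounds of consensus, and each trains its own actor and critic. In the experiments of [1], the learners end up taking turns almost without collisions.

**2) Existing Guarantees and Their Limitations:** The theory in [1] does not explain this outcome. It gives convergence to a neighborhood of a stationary point, with $G=\tilde O(1/\epsilon)$ rounds per step for critic accuracy $\epsilon$. Stationarity says little on a collision channel: within a slot, letting any one device transmit alone is locally optimal.

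The critic in [1] is also kept linear in the observation, to meet the needs of the analysis, and its approximation error enters the bound as a penalty. This suggests that a more accurate critic should do better. We therefore ask: *does the method find the optimal schedule, and is its linear critic an obstacle or the reason it succeeds?*

**3) Our Approach and Contributions:** We study the saturated, slotted form of the model, with tabular actors.

- **Global optimality (Theorem 1).** With linear critics, the devices learn the oldest-first schedule, which is optimal even among centralized controllers. A fixed $G$ suffices for exact convergence, and actor and critic may run on the same time scale.
- **Polynomial sample complexity (Theorem 2).** Suppose each critic uses one common weight for all ages. From a fixed initial state and the slotted ALOHA policy, $\mathrm{poly}(N,T)\,\epsilon^{-2}$ episodes of $T$ slots suffice when the initial ages are polynomially bounded. The number of rounds $G$ is logarithmic in $N$ and $T$ and independent of $\epsilon$.
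- **An exact critic stalls (Theorem 3).** With the true value function as critic, the mean update is the exact policy gradient. From the uniform policy, it delivers essentially nothing in the first $(\frac12-\eta)T$ slots, for a training time doubly exponential in $N$. The mean age stays $\Omega(T)$, whereas the optimum is $(N+1)/2$.

The two critics differ for a simple reason. A linear critic with equal weights only rescales the immediate benefit of a delivery, and that benefit favors the oldest device. The exact critic also sees that the actors first learn to deliver in the middle of the episode. An earlier delivery would lead to states where they are still untrained, so the exact critic teaches them to collide until then.

Section 2 reviews related work, and Section 3 gives the model. Sections 4 and 5 treat the linear and exact critics, and Section 6 concludes.

## 2 Related Work

**1) Age-Based Scheduling and Schedule Acquisition:** The optimality of oldest-first in symmetric networks is known [2]. Several distributed protocols are designed to reach collision-free operation, by backoff learning [3] or by age thresholds and related rules [4, 5]. We analyze a generic gradient learner instead, which has no such rule built in.

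**2) Policy Gradient in Cooperative Games:** General results for Markov potential games give convergence to Nash equilibria [6, 7], which need not be optimal. The closest work to our analysis of a single state is by Li, Lai and Wang [8]. For stateless common-reward games, they obtain global rates under gradient-domination and noise conditions. They verify these when only one joint action is rewarded, or when each player has a dominant action. The collision reward has neither property.

Our Lemma 1 is a gradient-domination inequality in the style of Mei et al. [9], valid on a region that we show is invariant. The idea that ordering actions correctly matters more than approximation error appears in [10], and the benefit of short lookahead in [11]. The proof of Theorem 1(b) follows the lock-in method of stochastic approximation [12].

**3) Lower Bounds for Gradient Dynamics:** Li, Wei, Chi and Chen [13] construct a single-agent process on which exact softmax policy gradient needs time doubly exponential in the effective horizon. Anagnostides et al. [14] prove exponential and doubly exponential bounds for follow-the-regularized-leader in constructed potential games. Theorem 3 needs no construction, since its instance is the ordinary collision channel. On the same instance, the same actors succeed with a cruder critic. To our knowledge, neither this separation nor a global optimality guarantee for AC learning of age-based RA was known.

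## 3 System Model and Problem Formulation

There are $N\ge2$ devices, and an episode has slots $t=0,\dots,T-1$. All devices observe the age vector $l^t$. Device $i$ chooses $a_i^t\in\{0,1\}$, where $1$ means transmit. If $j$ is the only transmitter, its packet is delivered and
$$l^{t+1}=R_jl^t:=l^t+\mathbf 1-l^t_je_j .$$
Otherwise $l^{t+1}=l^t+\mathbf 1$. Device $i$ receives $r_i^t=-l_i^{t+1}$. For $\gamma\in(0,1]$, the objective is
$$J=\mathbb E\sum_{t<T}\gamma^t\,\frac1N\sum_i r_i^t .$$

**Assumption 1 (Saturation and Initial Ages).** Every device always has a packet. The initial vector $l^0$ has distinct positive integer entries and is drawn from a finitely supported law $\mu$.

The experiments in [1] are also overloaded. At saturation the backlog part of their reward is constant, and we omit it. Let $\mu_{\min}$ be the smallest positive mass of $\mu$, and let $A$ be $T$ plus the largest initial age. Ages remain distinct and never exceed $A$.

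**Assumption 2 (Consensus Matrix).** The matrix $\mathbf L$ is doubly stochastic, and $\lambda:=\|\mathbf L-\bar W\|_2<1$, where $\bar W=\mathbf 1\mathbf 1^\top/N$.

Thus $W=\mathbf L^G$ satisfies $|W_{ij}-1/N|\le\lambda^G$. *Exact consensus* means $W=\bar W$.

Under *oldest-first*, the oldest device transmits alone in every slot. We recall why this is optimal. Let $l_{(1)}<\dots<l_{(N)}$ be the initial ages. Under any controller, the $j$-th smallest age at time $t$ is at least $j$, because ages are distinct. For $j>t$ it is at least $l_{(j-t)}+t$, because at most $t$ devices have been served. Oldest-first attains the first bound for $j\le t$ and the second for $j>t$.

For a policy with parameter $\theta$, let $\operatorname{dev}(\theta)$ be the probability that an episode departs from oldest-first in at least one slot. Then $J^*-J(\theta)\le TA\operatorname{dev}(\theta)$.

## 4 Consensus-Based Decentralized MARL with a Linear Critic

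### 4.1 The Algorithm

Each actor is a table. An *entry* $y$ is indexed either by the ages $l$ or by the pair $(t,l)$; this section covers both choices. At $y$, device $i$ transmits with probability $p_i(y)=1/(1+e^{-\theta_i(y)})$. Its critic is $V_i(l)=-w_i^\top l$. Put $\gamma_t=\gamma$ for $t<T-1$ and $\gamma_{T-1}=0$.

> **Algorithm 1.** Set every $p_i(y)=p_0\in(0,1)$ and every $w_i=0$. For episodes $n=0,1,\dots$:
>
> 1. Draw $l^0\sim\mu$ and play $T$ slots.
> 2. In each slot, run $G$ consensus rounds on the rewards and form
> $$\delta_i^t=-(Wl^{t+1})_i-\gamma_tw_i^\top l^{t+1}+w_i^\top l^t .$$
> 3. At the end of the episode, update
> $$\theta_i(y)\leftarrow\theta_i(y)+\alpha_n\sum_{t:\,y^t=y}\delta_i^t\,(a_i^t-p_i(y)),\qquad w_i\leftarrow w_i-\beta\alpha_n\sum_t\delta_i^t\,l^t .$$

This is the method of [1] with tabular actors, no history buffer, and updates applied once per episode. The ratio $\beta>0$ is arbitrary.

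The *mean flow* is the differential equation obtained by replacing the increments with their expectations. Its *training time* $\tau$ corresponds to $\sum\alpha_n$, and primes denote derivatives in $\tau$. We write $d(y)$ for the expected number of visits to $y$ in an episode, and $b=Np_0(1-p_0)^{N-1}$ for the initial delivery probability.

### 4.2 Learning at a Single Table Entry

Fix an entry with ages $l$, and let $o$ be its oldest device. Define
$$q_i=\prod_{j\ne i}(1-p_j),\qquad s_i=p_iq_i,\qquad s=\sum_is_i .$$
So $s_i$ is the probability that $i$ delivers. For *gains* $g_1,\dots,g_N$, let $F=\sum_jg_js_j$. Differentiating in the logits gives
$$\partial_iF=g_is_i(1-p_i)-p_i\sum_{j\ne i}g_js_j=g_is_i-p_iF. \tag{1}$$
The total size of the coefficients in (1) satisfies
$$\chi_i:=s_i(1-p_i)+p_i\sum_{j\ne i}s_j\le\min\{s,\ p_i(1-p_i)\}. \tag{2}$$
Indeed, $\chi_i$ equals $p_i(1-p_i)$ times the probability that at most one other device transmits.

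**Lemma 1 (Gradient Domination).** *If $g_o-1\ge g_j\ge0$ and $\theta_o\ge\theta_j$ for all $j\ne o$, then*
$$\|\nabla F\|_2\ge \frac{s_o(1-s_o)}{2N^{3/2}} .$$

*Proof.* Let $H=\|\nabla F\|_1$, $D=g_oq_o-F$ and $P=\sum_{j\ne o}p_j$. We have $\partial_iF=p_i(g_iq_i-F)$ and $q_j\le q_o$. Therefore
$$H\ge p_o|D|+P(q_o-D).$$
Since $P\le(N-1)p_o$, this gives $q_oP\le(N-1)H$.

Also $D\ge g_oq_o(1-p_o-P)$. Multiplying by $p_o/g_o$ gives $s_o(1-p_o)\le H+q_oP\le NH$. Finally $1-s_o\le1-p_o+P$, so $s_o(1-s_o)\le2NH\le 2N^{3/2}\|\nabla F\|_2$. ∎

For the rest of this section the gains are $g=l$. Put $\Delta=l_o-F$. Every outcome other than a delivery by $o$ loses between $1$ and $A$, so
$$1-s_o\le\Delta\le A(1-s_o).$$

Call a drift of the logits *aligned*, with speed $a\ge0$ and tolerance $\xi'$, if its $i$-th coordinate is
$$a\Big[v_{ii}s_i(1-p_i)-p_i\sum_{j\ne i}v_{ij}s_j\Big]\quad\text{with}\quad|v_{ij}-l_j|\le\xi'l_j .$$
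A delivery by $j$ raises $\delta_i^t$ by $(W_{ij}+\gamma_tw_{ij})l_j$, and the rest of $\delta_i^t$ does not depend on the actions. So the mean actor update is aligned, with tolerance $\xi'$ and speed $a\ge d(y)/N$, whenever there are numbers $c_t\ge1/N$ such that
$$|W_{ij}+\gamma_tw_{ij}-c_t|\le\xi'c_t\quad\text{for all }i,j,t. \tag{3}$$

Set
$$\xi=\frac1{8N^3A},\qquad \zeta=\frac{\xi}{12(N+1)},\qquad K=\frac{8N^5A^4}{b^2}.$$

**Lemma 2 (Robust Ascent).** *Let $z(\tau)$ be a locally Lipschitz path of logits whose derivative is almost everywhere aligned, with speed $a(\tau)$ and tolerance $\xi$. Suppose that initially $z_o$ is a largest logit and $F\ge b$. Then $\Delta$ is nonincreasing, and $\Delta(\tau)\le K/\int_0^\tau a$.*

*Proof.* Write $z'=a(\nabla F+E)$, where $|E_i|\le\xi A\chi_i$.

We first show that $z_o$ remains largest. Suppose $z_j$ is largest and $0<z_j-z_o<1/(2A)$. By (1),
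$$\partial_oF-\partial_jF\ge l_os_o-l_js_j=s_j\,(l_oe^{z_o-z_j}-l_j)\ge s_j/2 .$$
Each $|E_i|$ is at most $\xi ANs_j\le s_j/8$, so $z_j-z_o$ does not increase. Hence $\max_jz_j-z_o$ cannot leave zero.

It follows that $s\le Ns_o$. Also $p_i(1-p_i)\le1-s_o$ for every $i$. Thus (2) gives
$$\chi_i\le\min\{Ns_o,1-s_o\}\le2Ns_o(1-s_o).$$
By Lemma 1, $\|E\|_2\le4\xi AN^3\|\nabla F\|_2=\frac12\|\nabla F\|_2$. Therefore $F'\ge\frac a2\|\nabla F\|_2^2$.

In particular $F\ge b$ throughout, so $s_o\ge b/(NA)$. Using Lemma 1 again with $1-s_o\ge\Delta/A$, we get $\Delta'\le-a\Delta^2/K$. Integrating proves the claim. ∎

Sampling noise and discrete steps can be absorbed into the tolerance.

**Lemma 3 (Sampled Updates).** *At a fixed entry, write $\theta^{n+1}=\theta^n+\alpha_n(h^n+M^n)$, where $h^n$ is the conditional mean update. Put $e^n=\sum_{m<n}\alpha_mM^m$. Suppose that, over a range of episodes, $h^n$ is aligned with tolerance $\xi/2$, and $\|e^n\|_\infty$ and $\alpha_n\|h^n\|_\infty$ are at most $\zeta$.*

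*Then on this range the piecewise linear interpolation $z$ of $\hat\theta^n=\theta^n-e^n$ is aligned with tolerance $\xi$ and the same speed. Moreover, $1-s_o(\theta^n)\le2\Delta(\hat\theta^n)$.*

*Proof.* On the $n$-th segment, $z'=h^n$ and $\|z-\theta^n\|_\infty\le2\zeta$. Such a shift changes each $p_i$ and $1-p_i$ by a factor within $e^{\pm2\zeta}$. The terms $s_i(1-p_i)$ and $p_is_j$ each have $N+1$ such factors, so they change by a factor within $e^{\pm\xi/6}$. The products $(1\pm\xi/2)e^{\pm\xi/6}$ lie in $[1-\xi,1+\xi]$, which proves the first claim.

Between $\hat\theta^n$ and $\theta^n$, the probability of each joint action changes by a factor of at most $e^{N\zeta}\le2$. This proves the second. ∎

### 4.3 Theoretical Performance Analysis

Let $S^*$ be the set of entries that oldest-first visits from the support of $\mu$. It has at most $T/\mu_{\min}$ elements. For $\epsilon\in(0,\frac12]$, put
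$$\tau_\epsilon=\frac{40\,N^6T^2A^4}{\mu_{\min}\,b^2\,\epsilon}.$$
We will use the following inequality for real sequences, which follows from $2|v_tv_{t+1}|\le v_t^2+v_{t+1}^2$:
$$\sum_{t<T}v_t(v_t-\gamma_tv_{t+1})\ge v_0^2/2. \tag{4}$$

**Theorem 1 (Global Optimality with a Linear Critic).** *Let $\mu$ be invariant under permutations of the devices.*

*(a) Under exact consensus, the mean flow satisfies $\operatorname{dev}(\theta(\tau))\le\epsilon$ for all $\tau\ge\tau_\epsilon$.*

*(b) There is $\xi_0>0$, depending only on $N,T,\gamma,\beta,\mu,p_0$, with the following property. Let $\psi\in(0,1)$. If $\lambda^G\le\xi_0$, $\sum\alpha_n=\infty$ and $\sum\alpha_n^2\le\xi_0\psi$, then Algorithm 1 satisfies $\operatorname{dev}(\theta^n)\to0$ with probability at least $1-\psi$.*

*Proof of (a).* Consider the parameters for which the actors are unchanged by relabeling the devices and all $w_i$ equal $u\mathbf 1$. They form a linear subspace containing the initial point. On it, the law of an episode is permutation invariant. So the flow is tangent to the subspace and stays in it.

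With $Y^t=\sum_jl_j^t$, the critic equation becomes
$$u'=\frac\beta N(c-Bu),\qquad c=\frac1N\mathbb E\sum_tY^tY^{t+1},\qquad B=\mathbb E\sum_tY^t(Y^t-\gamma_tY^{t+1}).$$
Here $c$ is positive and bounded, and $B\ge N^2/2$ by (4). Hence $u$ is nonnegative and bounded. Condition (3) holds with $\xi'=0$ and $c_t=1/N+\gamma_tu$. So Lemma 2 applies at every entry, with $a\ge d/N$.

Now proceed slot by slot. Suppose that the entries used by oldest-first before slot $t$ have $\Delta\le\epsilon/(2T)$. This remains true, because $\Delta$ is nonincreasing. The entries used in slot $t$ then have $d\ge\mu_{\min}/2$. By Lemma 2, they too have $\Delta\le\epsilon/(2T)$ after a further time $4NTK/(\mu_{\min}\epsilon)$. All $T$ stages finish by time $0.8\,\tau_\epsilon$, and a union bound over the slots gives the claim.

*Proof of (b).* Along the flow in (a), $c$ and $B$ converge to their values under oldest-first. Hence $u(\tau)\to u^*\ge0$. Put $w^*=u^*\mathbf 1$.

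In general, the mean increment of $w_i$ is $\beta\alpha_n(h_i-\mathbf Mw_i)$, where
$$\mathbf M=\mathbb E\sum_tl^t(l^t-\gamma_tl^{t+1})^\top,\qquad h_i=\mathbb E\sum_tl^t\,(Wl^{t+1})_i .$$
Let $\mathbf M^*,h^*$ be their values under oldest-first and exact consensus. Then $\mathbf M^*w^*=h^*$. By (4), $v^\top\mathbf M^*v\ge\frac12\mathbb E(v^\top l^0)^2$. This is positive for $v\ne0$, because the permutations of a vector with distinct positive entries span $\mathbb R^N$.

Below, constants depend only on $N,T,\gamma,\beta,\mu,p_0$. Let $e^n$ be the accumulated martingale noise in all coordinates of $(\theta,w)$. Stop it if some $\|w_i\|$ exceeds $1+\sqrt N\sup_\tau u(\tau)$. Until then, its increments are at most $C\alpha_n$, and the mean update is Lipschitz in $(\theta,w,W)$. By Doob's inequality, $\sup_n\|e^n\|\le\zeta_0$ except with probability $C\xi_0\psi/\zeta_0^2$. We work on this event and use hats for iterates with $e^n$ subtracted.

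Put $r=\xi/(6N)$, and take $\zeta_0\le\min\{r,\zeta\}$, $\xi_0\le r$ and $\nu\le1/(4T)$. Consider the condition
$$\Delta(\hat\theta^n(y))\le\nu\ \text{ for all }y\in S^*,\qquad\|\hat w_i^n-w^*\|\le r\ \text{ for all }i. \tag{5}$$

*Condition (5) persists.* Under (5), condition (3) holds with tolerance $\xi/2$ and $c_t=1/N+\gamma_tu^*$. Also $s_o>\frac12$ on $S^*$, so $o$ has the largest logit there. For small steps, Lemmas 2 and 3 therefore preserve the first half of (5). Moreover $\operatorname{dev}(\theta^n)\le2T\nu$, which gives
$$\hat w_i^{n+1}-w^*=(I-\beta\alpha_n\mathbf M^*)(\hat w_i^n-w^*)+\alpha_n\,O(\nu+\zeta_0+\lambda^G).$$
For small $\alpha_n$, the matrix here has norm at most $1-\alpha_n/C$. So the second half of (5) also persists once $\nu,\zeta_0,\xi_0$ are small enough. Fix such a $\nu$.

*Condition (5) is reached.* At some finite time $\tau_0$, the flow in (a) satisfies (5) with $\nu/2$ and $r/2$ in place of $\nu$ and $r$. By Grönwall's inequality, up to training time $\tau_0+1$ the hatted iterates stay within $O(\zeta_0+\lambda^G+\sup_n\alpha_n)$ of that flow. Choose $\zeta_0$, and then $\xi_0\le\zeta_0^2/C$, sufficiently small. Then (5) holds at some episode and forever after, and the noise is never stopped.

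From that episode on, $d\ge\mu_{\min}/2$ on $S^*$. Since $\sum\alpha_n=\infty$, Lemmas 2 and 3 give $\operatorname{dev}(\theta^n)\to0$. ∎

The number of rounds in (b) depends on neither the accuracy nor the length of the run. However, $\xi_0$ comes from Grönwall's inequality and may be very small.

A small change to the critic gives explicit bounds. In the *tied* critic, $l^t$ in the update of $w_i$ is replaced by its average $(Y^t/N)\mathbf 1$. Then $w_i=u_i\mathbf 1$, and each device learns one scalar $u_i$.

**Theorem 2 (Finite-Time Global Optimality with a Tied Critic).** *Let $\mu$ be any law satisfying Assumption 1, and let $\psi\in(0,1)$. Run Algorithm 1 with tied critics, with $\lambda^G\le1/(16N^4A)$, and with the constant step size*
$$\alpha=\min\Big\{\frac1{\beta TNA^2},\ \frac{\zeta^2}{144\,T^4A^6\,\tau_\epsilon\ln(2NT/(\mu_{\min}\psi))}\Big\}.$$
*After $\lceil\tau_\epsilon/\alpha\rceil$ episodes, $\operatorname{dev}\le\epsilon$ with probability at least $1-\psi$.*

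*Proof.* The critic update is
$$u_i\leftarrow\Big(1-\frac{\beta\alpha}NB^n\Big)u_i+\frac{\beta\alpha}Nc_i^n,$$
where $B^n=\sum_tY^t(Y^t-\gamma_tY^{t+1})$ and $c_i^n=\sum_tY^t(Wl^{t+1})_i$. By (4), $N^2/2\le B^n\le TN^2A^2$. So the update is a convex combination of $u_i$ and $c_i^n/B^n$. Hence $0\le u_i\le2TA^2/N$ and $|\delta_i^t|\le3TA^3$.

Let $u\ge0$ follow the same recursion on the same episodes, with $\bar W$ in place of $W$. We have $|NW_{ij}-1|\le\xi/2$, and all coefficients in the recursion are nonnegative. By induction, $|u_i-u|\le\xi u/2$ on every sample path. Thus (3) always holds with tolerance $\xi/2$ and $c_t=1/N+\gamma_tu$.

Each actor coordinate moves by at most $3\alpha T^2A^3\le\zeta$ per episode, so its noise increments are at most $6\alpha T^2A^3$. Apply the maximal Azuma inequality over at most $2\tau_\epsilon/\alpha$ episodes, with a union bound over the at most $NT/\mu_{\min}$ coordinates of $S^*$. With probability at least $1-\psi$, we get $\|e^n\|_\infty\le\zeta$ on $S^*$ throughout.

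On this event, Lemmas 2 and 3 apply on $S^*$. The slot-by-slot argument of Theorem 1(a) now applies to $\hat\theta$. Its target $\epsilon/(2T)$ allows for the factor $2$ in Lemma 3, and the remaining time $0.2\,\tau_\epsilon$ covers rounding the stages to whole episodes. ∎

For a fixed initial state and $p_0=1/N$, we have $\mu_{\min}=1$ and $b\ge1/e$. For fixed $\beta$, the number of episodes is then $\mathrm{poly}(N,T,A)\,\epsilon^{-2}\ln(2/\psi)$, although the table can have exponentially many entries. It suffices to take $G=\lceil\ln(16N^4A)/(1-\lambda)\rceil$.

## 5 Decentralized MARL with an Exact Critic

We now take $\gamma=1$, exact consensus, and tables indexed by $(t,l)$. We replace the linear critic by the true value function $V_t^\theta(l)$. By the policy gradient theorem, the mean flow is then $\theta'=\nabla J(\theta)$.

**Theorem 3 (Doubly Exponential Stall with an Exact Critic).** *Fix $\eta\in(0,\frac12)$, and let $N$ be sufficiently large. Let $N^2\le T\le2^{N/100}$, and let $\mu$ be supported on permutations of $(1,\dots,N)$. Start the flow $\theta'=\nabla J(\theta)$ at $\theta=0$.*

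*For every $\tau\le\exp(2^{N/5})$, with probability at least $1-2^{-N/3}$, the policy $\theta(\tau)$ delivers no packet in the slots $t<(\frac12-\eta)T$. Consequently, its mean age $-J/T$ is at least $(\frac18-\eta)T$, while the optimum is $(N+1)/2$.*

For $\mu$ uniform on these permutations, Theorem 1(a) applies to the same actors and the same initialization. It gives $\operatorname{dev}\le\epsilon$ by time $2^{O(N\log N)}/\epsilon$.

The proof has four steps. Throughout, $N$ is large, and implicit constants depend only on $\eta$.

### 5.1 Step 1: The Dynamics

A delivery by device $j$ in slot $t$ reduces the episode's total age by $(T-t)l_j^t$. Let $U(t,l)$ be the expected sum of these *savings* from entry $(t,l)$ onward, with $U(T,\cdot)=0$. Define the gains
$$g_j(t,l)=(T-t)l_j+U(t+1,R_jl)-U(t+1,l+\mathbf 1).$$
Then $U(t,l)=U(t+1,l+\mathbf 1)+F$, and the flow at entry $y$ is $\theta'=(d(y)/N)\nabla F$. All savings and gains are bounded in absolute value by $\Gamma=2T^3$.

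Fix an initial state and label the devices so that $l^0=(1,\dots,N)$. Let $y_m=(m,l^0+m\mathbf 1)$ be the entry reached when nothing is delivered before slot $m$. A subscript $m$ on $U$, $d$ or $Z$ refers to this entry, and $s(m)$ is its delivery probability. The *side entries of slot $m$* are those reached from $y_m$ by one delivery in slot $m$ and none afterward.

At time $t$, a device has been served exactly when its age is at most $t$. So $y_m$ and its side entries can be reached only from $l^0$. Moreover, a side entry of slot $m$ can be reached only if the first delivery occurs in a slot $m'\le m$.

Rescale training time by the factor $\mu(l^0)/N\le1$. At these entries the flow becomes $\theta'=d\,\nabla F$, where $d$ is now the visit probability given $l^0$. It suffices to prove the theorem on this slower clock.

Put $x_i=e^{\theta_i}$, $X=\sum_ix_i$ and $Z=\prod_i(1+x_i)$. Then $s=X/Z$ and $Z\le e^X$. From (1),
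$$\theta_i'=\frac{d\,p_i}Z\Big(g_i-\sum_{j\ne i}g_jx_j\Big),\qquad\sum_i\theta_i'=dF\Big(1-\sum_ip_i\Big), \tag{6}$$
$$Z'=-d\sum_jg_jx_j\Big(\sum_ip_i^2-p_j\Big). \tag{7}$$
By (2) and $p_i(1-p_i)\le e^{-|\theta_i|}$,
$$|\theta_i'|\le d\,s\max_j|g_j|,\qquad|\theta_i(\tau)|\le\ln(1+\Gamma\tau). \tag{8}$$

Differentiating the recursion for $U$ gives $U'(y)=\nabla F\cdot\theta'(y)+\mathbb E\,U'(\text{next entry})$. By backward induction,
$$U'\ge0\ \text{ at every entry},\qquad U_m'\ge d_m\|\nabla F\|_2^2\ \text{ at }y_m. \tag{9}$$

### 5.2 Step 2: Side Entries Remain Untrained

Let $\rho=N(3/4)^{N-1}$. If all logits at an entry are at least $-1$, then $s\le\rho$ there. For large $N$, we have $2^{N/4}\Gamma\rho<1$ and $T\Gamma\rho\le1$. Define the *leak*
$$\Lambda_m(\tau)=\int_0^\tau\sum_{m'\le m}d_{m'}\,s(m') .$$
It bounds $\int_0^\tau d$ at every side entry of a slot up to $m$.

Suppose $\Lambda_m\le2^{N/4}$. By (8), the logits at these side entries cannot reach $\pm1$. Their savings are therefore at most $T\rho\Gamma\le1$.

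Put $f(m)=m(T-m)$. Whenever $\Lambda_m\le2^{N/4}$, the gains at $y_m$ are thus
$$g_j=f(m)-U_{m+1}+(T-m)j+\varepsilon_j=f(m)-U_{m+1}+O(T^2/N), \tag{10}$$
where $\varepsilon_j\in[0,1]$ is nondecreasing in $\tau$.

### 5.3 Step 3: The Middle of the Episode Is Learned First

Set
$$m_0=\lceil(\tfrac12-\eta)T\rceil,\qquad m_1=\lceil(\tfrac12-\tfrac\eta2)T\rceil,\qquad k=\lfloor T/2\rfloor,$$
$$\phi=f(m_1),\qquad\Theta=\tfrac12(f(m_0)+\phi),\qquad\kappa=\frac{\eta^2}5,\qquad c=\frac{\kappa^4}{500},\qquad\omega=\frac{2^N}{N^2T^2}.$$
Consecutive terms of $f(m_0)<\Theta<\phi<f(k)$ differ by at least $\kappa T^2$. Call the slots $m<m_1$ *left* and the slots $m_1\le m\le k$ *middle*.

Let $\sigma$ be the first time at which one of the following fails:

- (i) $U_{m_1}<\Theta$;
- (ii) $\Lambda_k<2^{N/4}$;
- (iii) $Z_m>c2^N/2$ for all left $m$;
- (iv) $\tau<(5/\kappa+2)\omega$.

All four hold at time $0$. We show that it is (i) that fails. Every estimate in this step is on $[0,\sigma]$.

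**(a) Gains at middle slots.** For a middle slot $m$, let $\pi_m$ be the probability, starting from $y_{m_1}$, of no delivery in slots $m_1,\dots,m$. A first delivery in any of these slots saves at least $\phi$. So $U_{m_1}\ge(1-\pi_m)\phi+\pi_mU_{m+1}$, which rearranges to
$$\pi_m(\phi-U_{m+1})\ge\phi-U_{m_1}\ge\kappa T^2. \tag{11}$$
Hence $\pi_m\ge\kappa$ and $U_{m+1}\le\phi-\kappa T^2$. By (10), the gains at $y_m$ lie in $[\kappa T^2,T^2]$ and are within a factor $2$ of one another. The oldest device's gain exceeds the others by at least $1$.

**(b) Left slots.** While all left logits lie in $[-1,1]$, we have $|U_{m+1}-U_{m_1}|\le T\rho\Gamma\le1$ for each left $m$. The gains there are then at most $T^2$ in absolute value, and $s\le6N/(c2^N)$ by (iii). By (8) and (iv), every left logit is $O(1/N)$, so it never reaches $\pm1$. It follows that $d_m\ge(1-T\rho)\pi_m\ge\kappa/2$ at middle slots.

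Let $\sigma_0$ be the first time at which $Z_k=c2^N$. Until $\sigma_0$, the same argument shows that the logits at $y_k$ are $O(1/N)$. At the left entries, and at $y_k$ until $\sigma_0$, equations (7) and (10) give
$$-Z_m'=\frac{N^2}4\Big[d_m\big(f(m)-U_{m+1}\big)+O(T^2/N)\Big]\le\frac{N^2T^2}{10}. \tag{12}$$
For left $m$, we have $d_m(f(m)-U_{m+1})\le\phi-U_{m_1}+1$. For $m=k$, inequality (11) gives
$$d_k(f(k)-U_{k+1})\ge\pi_k(f(k)-\phi)+\pi_k(\phi-U_{k+1})-1\ge\kappa^2T^2+\phi-U_{m_1}-1 .$$
So until $\sigma_0$, for every left $m$,
$$-Z_k'\ge\kappa N^2T^2/5,\qquad(Z_m-Z_k)'\ge\kappa^2N^2T^2/5. \tag{13}$$

**(c) Backing off at middle slots.** Let $\sigma_1$ be the smaller of $\sigma$ and the first time at which $X=8$ at some middle entry. Consider a middle entry with least gain $g$. If $X\ge8$ and all $x_i\le1$, then (6) and (a) give
$$\theta_i'\le-\frac{d\,p_i}Z\,g\,(X-3)\le-\frac{d\,p_i\,gX}{2Z}<0 .$$
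Thus $x_i\le1$ persists until $\sigma_1$. Since $Z'=Z\sum_ip_i\theta_i'$ and $\sum_ip_i^2\ge X^2/(4N)$, we obtain
$$-Z'\ge\frac{\kappa^2T^2X^3}{16N}\quad\text{on }[0,\sigma_1]. \tag{14}$$

We claim that, for all left $m$,
$$\sigma_1\le(5/\kappa+1)\omega,\qquad Z_m\ge c2^N\ \text{ on }[0,\sigma_1]. \tag{15}$$
If $\sigma_1<\sigma_0$, this follows from (13). Otherwise, (12) and (13) give $5\omega\le\sigma_0\le5\omega/\kappa$, and therefore $Z_m(\sigma_0)\ge\kappa^22^N$.

Now integrate (14) at $y_k$. Use $X\ge\ln Z\ge N/3$ while $Z\ge2^{N/2}$, and $X\ge1$ afterward. This gives
$$\sigma_1-\sigma_0\le\frac{16N}{\kappa^2T^2}\Big(\frac{27c\,2^N}{N^3}+2^{N/2}\Big)\le\kappa^2\omega .$$
By (12), each left $Z_m$ loses at most $\kappa^22^N/10$ in this time. This proves (15).

We also bound the leak up to $\sigma_1$. Each left slot contributes $O(1)$, by (b) and (iv). At a middle slot, $F\ge s$ and $\sum_ip_i\ge X/2\ge4$. So (6) gives $d\,s\le-\sum_i\theta_i'$, and by (8) the contribution is $O(N^2)$. Hence $\Lambda_k(\sigma_1)=O(TN^2)$.

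**(d) The remaining time is short.** Suppose $\sigma_1<\sigma$, and take a middle entry $y_m$ with $X=8$ at time $\sigma_1$. At that time $s\ge8e^{-8}$, so $F=\Omega(T^2)$. The motion of the logits can only increase $F$. By (9) and (10),
$$F'\ge\sum_js_jg_j'\ge-s\,U_{m+1}'\ge-\frac{F\,U_{m+1}'}{\kappa T^2}.$$
Since $0\le U_{m+1}\le T^2$, we get $F\ge e^{-1/\kappa}F(\sigma_1)$ on $[\sigma_1,\sigma]$. Thus $s=\Omega(1)$ on this interval. Also $1-s\ge\pi_m\ge\kappa$.

The oldest device has the largest logit at $y_m$ throughout $[0,\sigma]$. Indeed, the logits start equal, and $\theta_o'-\theta_j'=d(g_o-g_j)s_o>0$ whenever $\theta_o=\theta_j$. Hence $s_o\ge s/N$. Lemma 1 and (9) now give $U_m'=\Omega(N^{-5})$. Since $U_m\le\Gamma$, it follows that $\sigma-\sigma_1=O(N^5T^3)$.

During this extra time, $\Lambda_k$ grows at rate at most $1$, and each left $Z_m$ falls at rate at most $N^2T^2$. As $T\le2^{N/100}$, conditions (ii), (iii) and (iv) still hold strictly at $\sigma$. So (i) fails there, and we have shown that
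$$U_{m_1}(\sigma)=\Theta,\qquad\Lambda_k(\sigma)\le2^{N/5},\qquad\text{all left logits are }O(1/N)\text{ on }[0,\sigma]. \tag{16}$$

### 5.4 Step 4: The Early Slots Learn to Jam

By (16), $U_{m_0}(\sigma)\ge\Theta-1$. By (9), this inequality holds at all later times.

Call the slots $m<m_0$ *early*. Let $\sigma_2$ be the first time after $\sigma$ at which an early logit reaches $-1$ or $\Lambda_{m_0-1}$ reaches $2^{N/4}$. On $[\sigma,\sigma_2]$, every early slot satisfies
$$U_{m+1}\ge U_{m_0}-1\ge\Theta-2,\qquad f(m)\le\Theta-\kappa T^2 .$$
By (10), all its gains are at most $-\kappa T^2/2$. Their absolute values are within a factor $2$ of one another. Since $x_j\ge1/e$, equation (6) gives
$$\theta_i'=\frac{d\,p_i}Z\Big(\sum_{j\ne i}|g_j|x_j-|g_i|\Big)\ge0 .$$
So every device transmits more often, and no early logit can reach $-1$.

It remains to bound the leak. At an early slot, $|F|\ge s$ and $\sum_ip_i\ge2$. So (6) gives $d\,s\le\sum_i\theta_i'$. By (8) and (16),
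$$\Lambda_{m_0-1}(\tau)\le2^{N/5}+TN\big(1+\ln(1+\Gamma\tau)\big).$$
This is less than $2^{N/4}$ for $\tau\le\exp(2^{N/5})$. Therefore $\sigma_2>\exp(2^{N/5})$.

Until that time, the probability of any delivery in the early slots is at most $T\rho\le2^{-N/3}$. If there is no such delivery, every age at time $t\le m_0$ exceeds $t$. The mean age is therefore at least
$$(1-2^{-N/3})\,\frac{m_0^2}{2T}\ge\Big(\frac18-\eta\Big)T .$$
This completes the proof of Theorem 3. ∎

## 6 Conclusion

On a saturated collision channel, reward-consensus AC with a linear critic learns the globally optimal schedule. With tied critic weights, it does so with polynomially many samples and logarithmically many consensus rounds. An exact critic can delay the same actors for doubly exponential time. A bound that treats the critic's approximation error only as a loss cannot capture this difference.

These results concern the learning rule; a designer who knew the model could program oldest-first directly. They assume saturated queues, unit-length packets and tabular actors. Theorem 3 is asymptotic in $N$ and concerns the mean flow with slot-indexed tables. It says nothing about the four-device experiments in [1]. Polynomial bounds for the untied critic, and guarantees with random arrivals or neural actors, remain open.

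## References

[1] M. S. Oh, Z. Zhang, F. Hairi, A. Velasquez and J. Liu. Consensus-based decentralized multi-agent reinforcement learning for random access network optimization. MobiHoc, 2025. arXiv:2508.07001.

[2] I. Kadota, A. Sinha, E. Uysal-Biyikoglu, R. Singh and E. Modiano. Scheduling policies for minimizing age of information in broadcast wireless networks. *IEEE/ACM Transactions on Networking* 26(6), 2018.

[3] L. Cigler and B. Faltings. Decentralized anti-coordination through multi-agent learning. arXiv:1402.0583.

[4] J. Tan and F. Liu. AFRA: Age-threshold frame-based random access for timely communication in multi-agent systems. arXiv:2610.32785, 2026.

[5] P. S. Dester. Collision-free schedule acquisition through slotted ALOHA: Scaling laws and fluctuations. arXiv:2609.09934, 2026.

[6] S. Leonardos, W. Overman, I. Panageas and G. Piliouras. Global convergence of multi-agent policy gradient in Markov potential games. arXiv:2106.01969.

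[7] R. Zhang, J. Mei, B. Dai, D. Schuurmans and N. Li. On the global convergence rates of decentralized softmax gradient play in Markov potential games. arXiv:2202.00872.

[8] M. Li, W. Lai and H. Wang. Characterizing oblivious common-reward multi-player bandits: Universal stationarity, coordination traps, and certified global rates. arXiv:2610.29673, 2026.

[9] J. Mei, C. Xiao, C. Szepesvári and D. Schuurmans. On the global convergence rates of softmax policy gradient methods. ICML, 2020.

[10] J. Mei, B. Dai, A. Agarwal, M. Ghavamzadeh, C. Szepesvári and D. Schuurmans. Ordering-based conditions for global convergence of policy gradient methods. NeurIPS, 2023.

[11] C. Laidlaw, S. Russell and A. Dragan. Bridging RL theory and practice with the effective horizon. NeurIPS, 2023.

[12] V. S. Borkar. *Stochastic Approximation: A Dynamical Systems Viewpoint.* Cambridge University Press, 2008.

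[13] G. Li, Y. Wei, Y. Chi and Y. Chen. Softmax policy gradient methods can take exponential time to converge. arXiv:2102.11270.

[14] I. Anagnostides, I. Panageas, N. Patris and T. Sandholm. (Doubly) exponential lower bounds for follow the regularized leader in potential games. arXiv:2601.23248, 2026.
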